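# Chaos in Sparsity: Optimal Pruning Masks of Narrow Networks on Noisy Gaussian Data Do Not Evolve Continuously

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual and flow-based pruning methods presume that good subnetworks change little when the sparsity increases a little. In this work, we prove that near-optimal subnetworks violate this premise in a broad high-dimensional model. We prune, without retraining, a first layer with a fixed number of neurons, using a number of Gaussian mixture samples proportional to the input dimension. The weights are comparable in size and independent of the samples, the pre-activations carry Gaussian noise, and the loss satisfies analyticity, growth and nondegeneracy conditions. Noisy least squares and generic tanh classifiers of any fixed depth are included. We show that there are constants $\delta,c>0$ such that, for every fixed $\Delta>0$, the following holds with high probability at all sparsities bounded away from 0 and 1. Any two masks that are $c\Delta^2$-optimal at sparsity levels at least $\Delta$ apart disagree on more than a $\delta$ fraction of the weights. The fraction $\delta$ does not shrink with $\Delta$. Consequently, the optimal mask distribution jumps across every fixed sparsity increment, nested pruning has a constant excess loss, and staying $\eta$-optimal at all levels requires $\Omega(\eta^{-1/2})$ regrowths per weight.

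## 1 Introduction

Neural pruning seeks the subnetwork of smallest loss under a sparsity budget (Han et al., 2015). Since this is a high-dimensional zero-one program, many methods approach the target sparsity in small steps (Zhu & Gupta, 2018). Mo et al. (2023) turn this practice into a differential equation for a single optimal mask. Mo et al. (2025) argue that a single mask is too restrictive, and propose the Sparsity Evolutionary Fokker-Planck-Kolmogorov equation (SFPK) to transport the whole population of optimal masks by local moves.

*Does a small increase in sparsity move this population by a small amount?* A population could plausibly succeed where a single optimum fails. The exact minimizer may jump whenever two masks exchange ranks, but the new winner might already have been nearly optimal. A negative answer must therefore control every near-optimal mask at both levels, including rare ones. It must also hold for a nonconvex empirical risk whose optimal value is not explicitly known.

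We give such an answer for the model of Section 3, which consists of a narrow first layer with fixed weights, proportionally many Gaussian samples, and noisy pre-activations. Our starting point is that a change of sparsity exposes Gaussian randomness that the previous level could not see. The global optimum profits from adapting to this randomness. We prove that a search confined to a small Hamming ball obtains only a small share of that profit, however well the ball was chosen beforehand.

**Contributions.** For this model: 1) we prove **chaos in sparsity**, with a loss gap quadratic in the sparsity increment when the weights are comparable in size, at every fixed sample ratio and every positive noise level (Theorem 1); 2) we develop a method for proving chaos that requires neither convexity nor a formula for the optimal loss (Sections 4.2 and 4.3); 3) we derive lower bounds for the motion of mask distributions, for regrowth, and for bounded-speed flows with stable rounding (Section 5).

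## 2 Related Work

Regrowing pruned weights is known to help empirically (Evci et al., 2020). Srinivas et al. (2022) examine its necessity through examples in which magnitude pruning removes the wrong weight of a linear model. Our bounds concern all pruning trajectories, regardless of how they are computed. Mo et al. (2025, Proposition 6) state that SFPK tracks the optimal distribution of a relaxed problem. This does not conflict with our results, since their hypotheses cannot hold together. Summing their (A4) over a fine partition makes the optimal loss nonincreasing in sparsity, whereas their (A1) makes it strictly increasing.

In spin glass theory, chaos in disorder, temperature and external field has been studied by Chatterjee (2009), Chen & Panchenko (2013), Chen (2014), and Aronow & Lopatto (2026), among others. The closest result to ours is that of Chen et al. (2018). They prove ground-state disorder chaos with an extensive energy gap for mixed even spin models, and raise the analogous question for the external field. Their proof uses a Gaussian Hamiltonian and the Parisi formula. In our problem the objective is a non-Gaussian empirical risk, the data stay the same, and only the constraint moves. Recent work on neural models treats freezing of perceptron solutions (Gong & Li, 2026) and algorithmic thresholds in multi-index models (Montanari & Zhou, 2026). We know of no earlier proof of chaos in the sparsity level.

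Our proof uses Talagrand's positivity principle in the form given by Panchenko (2007). Its matrix analogue goes back to Panchenko (2018), and we derive the version that we need. The use of many nearly orthogonal replicas around a center follows Subag (2024). The extraction of such replicas by Ramsey's theorem is in the spirit of Gamarnik & Kızıldağ (2023).

## 3 Preliminaries

**Basic Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\odot$ for the entrywise product. The pruned layer has $d$ inputs, $p$ neurons and $N=pd$ weights. A mask is a matrix $m\in\{0,1\}^{d\times p}$, and its sparsity is its fraction of zeros. For $t$ a multiple of $1/N$, $M_t$ is the set of masks of sparsity $t$. The fraction of entries on which two masks differ is $\operatorname{dist}(m,m')$.

**Neural Pruning.** Given weights $\theta,W_0\in\mathbb R^{d\times p}$, let $W(m)=W_0+m\odot\theta$ and

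$$L(m)=\operatorname{pen}(m)+\frac1n\sum_{\mu=1}^n\ell\big(W(m)^\top x_\mu+\xi_\mu,\;y_\mu\big).\tag{1}$$

The function $\ell:\mathbb R^p\times\mathcal Y\to\mathbb R$ comprises the later layers and the task loss, and the label set $\mathcal Y$ is finite. The offset $W_0$ and the penalty may be zero. The vector $\xi_\mu$ represents noise, or the contribution of further independent inputs that are exempt from pruning. For $m\in M_t$, the optimality gap is

$$\operatorname{gap}(m)=L(m)-\min_{M_t}L .$$

**Assumptions.** We fix $p$, $\ell$, $\Lambda\ge1$ and $\tau\in(0,1/2)$, and let $d$ grow. All sparsity levels lie in $[\tau,1-\tau]$.

- **(H1) Data.** We have $1/\Lambda\le n/d\le\Lambda$, and the labels are deterministic. The vectors $x_\mu\sim\mathcal N(\bar x_{y_\mu},\Sigma)$ and $\xi_\mu\sim\mathcal N(0,\Xi)$ are all independent. Moreover, $\|\bar x_y\|\le\Lambda$, and the spectra of $\Sigma$ and $\Xi$ lie in $[1/\Lambda,\Lambda]$.
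- **(H2) Weights.** The weights and the penalty are deterministic, with $\|W_0\|\le\Lambda$ and $|\theta_{ij}|\le\Lambda/\sqrt d$. At most $\tau N/2$ entries satisfy $|\theta_{ij}|<1/(\Lambda\sqrt d)$. The penalty is $\Lambda$-Lipschitz for $\operatorname{dist}$.
- **(H3) Smoothness.** Each $\ell(\cdot,y)$ is real-analytic, with bounded second and third derivatives.
- **(H4) Nondegeneracy.** For each $y$ and each nonzero $f\in\mathbb R^p$, the function $f^\top\nabla\ell(\cdot,y)$ has no nonzero period.

Least squares with label noise is the case of a single label, $p=1$ and $\ell(z)=z^2/2$, with $-W_0$ the true regression vector. The following proposition gives nonlinear examples. Its proof is in Appendix A.6.

**Proposition 1 (Tanh Networks).** *Fix a fully connected tanh architecture of any depth, with first-layer width $p$, an affine output and logistic loss. Then (H3) and (H4) hold for almost every choice of the biases and later-layer weights.*

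## 4 Methodology

In this section, we first state the main theorem. We then compare global and local adaptation to fresh noise (Propositions 2–4). Finally, we explain how a sparsity increment supplies such noise.

### 4.1 Chaos in Sparsity

**Theorem 1 (Chaos in Sparsity).** *Under (H1)–(H4), there are $\delta,c>0$, depending only on $(p,\ell,\Lambda,\tau)$, with the following property. Fix $\Delta,u\in(0,1]$, and suppose that at most $\Delta N/2$ weights satisfy $|\theta_{ij}|<u/\sqrt d$. For $d\ge d_0$, with probability at least $1-e^{-c'd}$, all levels $t,t'\in[\tau,1-\tau]$ with $|t-t'|\ge\Delta$ and all masks $m\in M_t$, $m'\in M_{t'}$ satisfy*

$$\max\{\operatorname{gap}(m),\operatorname{gap}(m')\}\le c\,u^4\Delta^2\quad\Longrightarrow\quad\operatorname{dist}(m,m')>\delta .$$

*Here $d_0$ and $c'>0$ depend only on $(p,\ell,\Lambda,\tau,\Delta,u)$.*

**Remark 1.** The budget forces only a $\Delta$ fraction of the mask to change. Near-optimality forces a $\delta$ fraction to change, however small the fixed increment $\Delta$ is. The parameter $u$ accommodates small weights. Some such condition is necessary, because pruning zero weights does not change the network.

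### 4.2 Global and Local Adaptation to Noise

We assume (H1)–(H4) from now on. Constants $c,C,c_i$ depend only on $(p,\ell,\Lambda,\tau)$, and auxiliary parameters stay fixed as $d\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c'n}$ for large $d$. The rate $c'$ and all $o(1)$ terms may depend on the auxiliary parameters. They are uniform over instances, levels $t$, and the direction $f$ and time $s$ introduced next.

**Definition 1 (Partially Revealed Noise).** For a unit vector $f\in\mathbb R^p$ and $0<\epsilon^2\le1/(2\Lambda)$, write $\xi_\mu=\xi^0_\mu+\epsilon fg_\mu$, where $g_\mu\sim\mathcal N(0,1)$ and $\xi_\mu^0\sim\mathcal N(0,\Xi-\epsilon^2ff^\top)$ are independent. For $s\in[0,1]$, set

$$\ell_s(z,y)=\mathbb E_{g'\sim\mathcal N(0,1)}\,\ell\big(z+\sqrt{1-s}\,\epsilon fg',y\big).$$

Let $L_s$ be (1) with $\ell_s$ in place of $\ell$ and $\xi^0_\mu+\sqrt s\,\epsilon fg_\mu$ in place of $\xi_\mu$. Thus $L_1=L$ and $L_0=\mathbb E_gL$. Define

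$$F_t=\mathbb E\min_{M_t}L,\qquad\bar F_t=\mathbb E\min_{M_t}L_0 .$$

The difference $\bar F_t-F_t$ is the value of seeing $g$ before choosing the mask.

**Proposition 2 (Global Adaptation).** *There is $c_1>0$ such that $F_t\le\bar F_t-c_1\epsilon^2$ for each sufficiently small $\epsilon$ and all large $d$.*

For any mask $m_0$, let $L^{\rm loc}(m_0)$ be the minimum of $L$ over $\{m\in M_t:\operatorname{dist}(m,m_0)\le2\delta\}$, with $\min\emptyset=\infty$.

**Proposition 3 (Local Adaptation).** *For every $\alpha>0$ there are $\delta,\epsilon_0>0$ such that, for each $\epsilon\le\epsilon_0$, w.o.p.*

$$\min_{m_0}\mathbb E_gL^{\rm loc}(m_0)\ge\bar F_t-\alpha\epsilon^2 .$$

**Remark 2.** Proposition 3 is the main step, and it is essential that $\delta$ does not depend on $\epsilon$. We place $K$ masks in one ball and give each its own copy of $g$. If the ball adapted well, their total gain would be of order $K\epsilon^2$. However, the masks share a center, so for small $\delta$ their joint entropy is $O(n)$ rather than $O(Kn)$. We show that this limits the total gain to $O(\sqrt K\epsilon^2)$.

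**Proposition 4 (Chaos in Noise).** *There are $\delta,\epsilon_0,c_3>0$ such that the following holds for each $\epsilon\le\epsilon_0$. Let $\mathcal C$ be a random set of at most $e^{c_3\epsilon^2n}$ masks, with $(\mathcal C,(x_\mu),(\xi^0_\mu))$ independent of $g$. Then w.o.p. $L^{\rm loc}(m_0)\ge F_t+c_3\epsilon^2$ for all $m_0\in\mathcal C$.*

These three propositions are proved in Appendices A.2–A.4.

### 4.3 Sparsity Increments as Fresh Noise

The number of weights that a neuron keeps is a linear function of $W(m)$. Masks of different sparsities therefore have different components $a,a'\in\mathbb R^p$ along some deterministic input direction. If $w$ is the input coordinate in that direction, one mask sees $aw+\xi$ and the other sees $a'w+\xi$. Conditionally on the first vector, the second still has variance of order $\|a-a'\|^2$. This residual plays the role of $\epsilon fg$.

To apply Proposition 4, we must also cover the near-optimal population at the first level by few balls.

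**Proposition 5 (Few Clusters).** *Fix $\eta\in(0,1)$ and $\varrho>0$. W.o.p., every set of masks in $M_t$ with gaps at most $\eta$ and pairwise distances $\|W(m)-W(m')\|\ge\varrho$ has size at most $\exp(C\eta n/\varrho^2)$.*

Appendix A.4 proves this proposition, and Appendix A.5 completes the proof of Theorem 1.

## 5 Implications for Pruning

In this section we also assume that $|\theta_{ij}|\ge1/(\Lambda\sqrt d)$ for all weights. All statements hold w.o.p., simultaneously for all distributions or trajectories, which may depend on the data in any way. The proofs are in Appendix A.6.

**Corollary 1 (Jumps of the Mask Distribution).** *Fix $\eta>0$. Let $\pi,\pi'$ be distributions on $M_t,M_{t'}$ with mean gap at most $\eta$. If $|t-t'|\ge C\sqrt\eta$, their 1-Wasserstein distance for $\operatorname{dist}$ is at least $\delta/2$.*

This covers the exact minimizers and the low-temperature Gibbs measures. It also covers the minimizer, over distributions on $M_t$, of the kernel-regularized objective of Mo et al. (2025). Its mean gap is at most half the regularization rate.

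A *trajectory* selects a mask $m_t\in M_t$ at every level in $[\tau,1-\tau]$. A *regrowth* is a change of one entry from 0 to 1 between consecutive levels.

**Corollary 2 (Necessity of Regrowth).** *Every trajectory without regrowth has gap at least $c$ on average over the levels. For each fixed small $\eta>0$, the least number of regrowths in a trajectory whose gaps are all at most $\eta$ lies between $cN/\sqrt\eta$ and $CN/\eta$.*

**Corollary 3 (Bounded-Speed Flows).** *Fix $\varsigma,\kappa>0$. Let scores $\mathbf v_t\in\mathbb R^N$ satisfy $\|\mathbf v_t-\mathbf v_{t'}\|\le\varsigma\sqrt N|t-t'|$, and let $m_t$ keep the $(1-t)N$ largest scores. Suppose that, at some level, at most $\delta N/4$ scores are within $\kappa$ of the cutoff. Then*

$$\max_t\operatorname{gap}(m_t)\ge c\min(1,\kappa/\varsigma)^2.$$

The SFPK-pruner thresholds the average of its particles, and this average moves no faster than the localization radius. Under the stated margin condition, the bound therefore applies for any number of particles.

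## 6 Conclusions

In this paper, we proved that, under (H1)–(H4) and a condition on small weights, the entire near-optimal population of masks relocates across every fixed sparsity increment. The result has several limits. The first layer has fixed width, the weights are not retrained, and the proof needs the noise $\xi$. The constant $\delta$ is small and not explicit. The corollaries concern near-optimality along the pruning path, and do not exclude reaching a good final mask through poor intermediate ones. Wide layers, retraining and the exact regrowth exponent remain open.

## A Theoretical Results

### A.1 Conventions and Tools

Write $x_\mu=\Sigma^{1/2}(z_\mu+\nu_{y_\mu})$, let $X$ be the standard Gaussian matrix with rows $z_\mu$, and put $A(m)=\Sigma^{1/2}W(m)$. Then

$$\|\nu_y\|,\ \|A(m)\|\le C,\qquad\|A(m)-A(m')\|^2\le C\operatorname{dist}(m,m').$$

Subtracting a constant, we assume $|\operatorname{pen}|\le\Lambda$. A *frame* is a matrix with orthonormal columns.

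The *regular event* is that $X$, the noise matrices, and each of their copies in use have operator norm at most $C\sqrt n$. It holds w.o.p. All quantities below grow at most polynomially in these norms and in $n$, so exponentially unlikely events contribute $o(1)$ to expectations. Union bounds over a compact parameter set of fixed dimension use a $1/n$-net. Such a net has polynomial size, and its error is negligible on the regular event.

**(T1) Concentration.** On the regular event, each loss is $O(n^{-1/2})$-Lipschitz in the Gaussian variables, and so are minima of losses. By Lipschitz extension and Gaussian concentration, these minima are w.o.p. within any fixed tolerance of their means.

**(T2) Small balls.** Suppose that each of $e^{Cn}$ indices carries $n$ independent variables, each of which has modulus at most $\kappa$ with probability at most $\psi$. If $\psi$ is small in terms of $C$, then w.o.p. the sum of squares is at least $\kappa^2n/2$ for every index. Indeed, half of the variables are small with probability at most $2^n\psi^{n/2}$.

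**(T3) Interpolation.** On a finite set $\Omega$, consider

$$\mathcal H_s(\omega)=\operatorname{const}(\omega)+\frac1n\sum_{\mu=1}^n\sum_{k=1}^K\ell_s\big(Z_{k\mu}(\omega)+\sqrt s\,\epsilon fg_{k\mu},y_\mu\big).$$

Let $\mathsf h$ be a random function on $\Omega$, and let the $g_{k\mu}$ be i.i.d. standard Gaussians independent of $(Z,\mathsf h)$. We write $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ for the Gibbs measure proportional to $e^{-\beta n\mathcal H_s+\mathsf h}$, summing variances and covariances over entries. Let $b_k\in\mathbb R^{n\times p}$ have as rows the gradients $\nabla\ell_s$ of the terms with index $k$. The free energy $\Phi(s)=-(\beta n)^{-1}\mathbb E\log\sum_\omega e^{-\beta n\mathcal H_s+\mathsf h}$ satisfies

$$\Phi'(s)=-\frac{\epsilon^2\beta}{2n}\sum_k\mathbb E\operatorname{Var}(b_kf),\qquad
\big|\Phi(s)-\mathbb E\min\mathcal H_s\big|\le\frac{\log|\Omega|+\mathbb E\max|\mathsf h|}{\beta n}.\tag{2}$$

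The derivative follows from Gaussian integration by parts in $g$. The resulting Hessian term cancels against $\partial_s\ell_s=-\frac{\epsilon^2}2f^\top\nabla^2\ell_sf$.

**Lemma 1.** *For all $\psi>0$ and $B\ge1$ there are $\kappa,\epsilon_1>0$ with the following property. Let $\epsilon\le\epsilon_1$, let $e,e'$ be unit vectors, and let $0\le\rho\le B$. Let $Z$ be Gaussian in $\mathbb R^p$, with $\|\mathbb EZ\|\le B$ and covariance spectrum in $[1/B,B]$. Then each of*

$$e^\top\nabla\ell_s(Z,y),\qquad\int_0^1e^\top\nabla^2\ell_s(Z+v\rho e',y)\,e'\,dv$$

*has modulus at most $\kappa$ with probability at most $\psi$.*

*Proof.* First take $\ell$ in place of $\ell_s$. Both expressions are analytic in $Z$. If either vanished identically, $e^\top\nabla\ell$ would have a nonzero period, contradicting (H4). Hence neither has an atom at zero. Their laws depend continuously on parameters in a compact set, so the portmanteau theorem gives a uniform $\kappa$. Finally, passing from $\ell$ to $\ell_s$ changes both expressions by at most $C\epsilon$. ∎

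**Lemma 2.** *Let $b(m)\in\mathbb R^{n\times p}$ be the matrix of gradients $\nabla\ell_s$ in $L_s(m)$. For small $\epsilon$, w.o.p. all masks satisfy*

$$b(m)^\top b(m)\succeq cnI,\qquad\|(b(m)-b(m'))f\|^2\ge cn\|A(m)-A(m')\|^2 .$$

*Proof.* The first bound follows from Lemma 1 and (T2), with a union over masks and unit vectors $e$.

For the second, fix $m,m'$ with $A(m)\ne A(m')$ and put $D=(W(m')-W(m))^\top x_\mu$. In some direction, $D$ has variance at least $\|A(m)-A(m')\|^2/p$. Thus, except with probability $2\psi$,

$$\|D\|\ge\psi\|A(m)-A(m')\|/\sqrt p,\qquad\|D\|,\ \|W(m)^\top x_\mu\|\le B(\psi).$$

Condition on $x_\mu$. The pre-activation remains a nondegenerate Gaussian because of the noise. The $\mu$-th entry of $(b(m')-b(m))f$ equals $\|D\|$ times the second expression in Lemma 1, with $e=f$ and $\rho e'=D$. Apply that lemma, and then (T2) over the $4^N$ pairs. ∎

We also use the following **positivity principle** (Panchenko, 2007, Theorem 1). For each $\vartheta>0$ there is $v<\infty$ such that the unit sphere of any Euclidean space carries a random function $\mathsf h$ with two properties. It is a mixture of centered Gaussian processes of variance at most $v^2$. For every probability measure $\pi$ on the sphere, two independent samples from the measure proportional to $e^{\mathsf h}\pi$ have inner product at most $-\vartheta$ with probability at most $\vartheta$, on average over $\mathsf h$.

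**Lemma 3 (Matrix Positivity).** *Let $\chi$ be continuous on $\{O\in\mathbb R^{r\times r}:\|O\|_{\rm op}\le1\}$ and nonpositive at its symmetric positive semidefinite points. Let $\iota>0$. For any finite family $(U_\omega)_{\omega\in\Omega}$ of $d\times r$ frames, there is a random function $\mathsf h$ with $\mathbb E\max|\mathsf h|\le C(\chi,\iota)\sqrt{\log(2|\Omega|)}$ such that the following holds. For every probability measure $\pi$ on $\Omega$, independent samples $\omega,\omega'$ from the measure proportional to $e^{\mathsf h}\pi$ satisfy $\mathbb E\chi(U_{\omega'}^\top U_\omega)\le\iota$.*

*Proof.* No matrix $O$ in the compact set $\{\chi\ge\iota/2\}$ is symmetric positive semidefinite. Hence there is a unit vector $a\in\mathbb C^r$ with $a^*Oa\notin[0,\infty)$, and then an integer $j\ge1$ with $\operatorname{Re}(a^*Oa)^j<0$. By compactness, there are pairs $(a_i,j_i)_{i\le I}$ and $\vartheta>0$ such that each such $O$ satisfies $\operatorname{Re}(a_i^*Oa_i)^{j_i}<-\vartheta$ for some $i$. Decrease $\vartheta$ so that $I\vartheta\max|\chi|\le\iota/2$.

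Viewed as real unit vectors, the tensors $(U_\omega a_i)^{\otimes j_i}$ have inner products $\operatorname{Re}(a_i^*U_{\omega'}^\top U_\omega a_i)^{j_i}$. Take independent perturbations from the positivity principle for these $I$ embeddings, and let $\mathsf h$ be their sum. The principle is uniform in the base measure, so it applies to each perturbation conditionally on the others. Therefore $\mathbb P(\chi\ge\iota/2)\le I\vartheta$, which gives the claim. The bound on $\max|\mathsf h|$ is the Gaussian maximal inequality. ∎

### A.2 Proof of Proposition 2

We show that the optimal mask overfits, and that overfitting forces a response to noise.

**Step 1: the optimum overfits.** Let $m^0$ minimize $\mathbb E_XL_s$ over $M_t$, so that $m^0$ depends only on the noise. By (H2), we can form $\lfloor\tau N/2\rfloor$ disjoint pairs of one kept and one pruned weight, all of modulus at least $1/(\Lambda\sqrt d)$. Let $D_i$ be the change of $A$ caused by swapping pair $i$. For all coefficients $a_i$,

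$$\|D_i\|^2\ge c/d,\qquad\Big\|\sum_ia_iD_i\Big\|^2\le\frac Cd\sum_ia_i^2 .\tag{3}$$

Let $P$ project onto the column span of $A(m^0)$, and condition on the noise and on $XP$. This determines $b=b(m^0)$. The derivative of the empirical term along $D_i$ is

$$Y_i=\frac1n\sum_\mu b_\mu^\top D_i^\top(z_\mu+\nu_{y_\mu}),$$

which is conditionally Gaussian. W.o.p., Lemma 2 bounds its variance below by $c\|(I-P)D_i\|^2/n$, and the dual form of (3) bounds the sum of the squared conditional means by $C/d$. The same dual bound gives $\sum_i\|PD_i\|^2\le C/d$.

Hence, for at least half of the pairs, $dY_i$ has mean at most $C$ and variance at least $c$. For any constant $C_1$, the set $I=\{i:dY_i\le-C_1-1\}$ therefore has expected size at least $c(C_1)d$.

On the regular event, Taylor's formula, (3) and (H2) show that performing all swaps in $I$ changes $L_s$ by at most $\sum_{i\in I}Y_i+C_1|I|/d$, for a suitable $C_1$. This is at most $-|I|/d$. For large $d$, we obtain

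$$\mathbb E\min_{M_t}L_s\le\mathbb E\min_{M_t}\mathbb E_XL_s-c.\tag{4}$$

**Step 2: overfitting forces fluctuations.** Use the Gibbs measure of $L_s(\cdot\,;X)$ on $M_t$, with $\mathsf h=0$. Let $X'$ be an independent copy of $X$, and put $X_\phi=X\cos\phi+X'\sin\phi$. Then $X_\phi$ and $\dot X_\phi$ are independent, and $X=X_\phi\cos\phi-\dot X_\phi\sin\phi$. Differentiating in $\phi$ and integrating by parts in $\dot X_\phi$ gives

$$\mathbb E\big\langle L_s(m;X')-L_s(m;X)\big\rangle=\beta n\int_0^{\pi/2}\sin\phi\;\mathbb E\operatorname{Cov}\big(\nabla_XL_s(m;X_\phi),\nabla_XL_s(m;X)\big)\,d\phi .$$

On the regular event, $\nabla_XL_s=bA^\top/n$ is $C/\sqrt n$-Lipschitz in $A$. The right side is therefore at most $C\beta\,\mathbb E\operatorname{Var}(A)+o(1)$. Since $\langle L_s\rangle\le\min L_s+C/\beta$, the left side is at least $c-C/\beta$ by (4). Thus $\beta\,\mathbb E\operatorname{Var}(A)\ge c$ for each large $\beta$ and all large $d$.

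Lemma 2 and (2) now give $\Phi'(s)\le-c\epsilon^2+o(1)$. Integrating over $s$ yields $F_t\le\bar F_t-c\epsilon^2+C/\beta+o(1)$. Take $\beta$ large in terms of $\epsilon$. ∎

### A.3 Proof of Proposition 3

Fix a large integer $K$. Constants $c,C$ do not depend on $K$, while $C_K$ may. Choose $\delta\le1/4$ so small that $Kh(2\delta)\le1$, where $h$ is the binary entropy in nats. Call a tuple in $M_t^K$ *local* if it lies in one ball of radius $2\delta$. There are at most $2^Ne^{KNh(2\delta)}\le e^{2N}$ local tuples. Let $\iota\in(0,1)$ be a tolerance.

**Step 1: reduction to a fixed Gram matrix.** A *type* consists of $p\times p$ matrices $R,\Gamma\succeq0$ and vectors $v_y\in\mathbb R^p$, with $\|R\|,\|v_y\|\le C$ and $\|\Gamma\|\le C\delta$. Writing $A_k=A(m_k)$, we say that a tuple has this type if

$$\|A_k^\top A_l-R-\mathbf 1_{k=l}\Gamma\|\le\iota,\qquad\|A_k^\top\nu_y-v_y\|\le\iota\qquad\text{for all }k,l,y.$$

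*There are an integer $K'$ and a finite list of types, both independent of $d$, such that any $K'$ masks in one ball contain a $K$-tuple of a listed type.*

To see this, color each pair $k<l$ by a cell of diameter $\iota'$ containing

$$\big(A_k^\top A_l,\ A_k^\top A_k,\ A_l^\top A_l,\ (A_k^\top\nu_y)_y,\ (A_l^\top\nu_y)_y\big).$$

For large $K'$, Ramsey's theorem gives a monochromatic set of size $2J$, which we relabel $1,\dots,2J$. The averages $\bar A,\bar A'$ over its two halves satisfy $\|\bar A-\bar A'\|^2\le C(\iota'+1/J)$. Each $A_k^\top A_l$ with $k<l$ is within $\iota'$ of $\bar A^\top\bar A'$, and hence is close to the symmetric matrix $R=\bar A^\top\bar A$. Each $A_k^\top A_k$ is then close to $R+\Gamma$, where $\Gamma=\frac12(A_1-A_2)^\top(A_1-A_2)$. Take $\iota'$ small and $J\ge K$ large, and round to a finite net of types.

Now fix a listed type, and let $\Omega$ be the set of local tuples of that type, assumed nonempty. Factor

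$$Q=\mathbf 1\mathbf 1^\top\otimes R+I_K\otimes\Gamma=S^\top S,$$

where $S\in\mathbb R^{r\times Kp}$ has rank $r$. By polar decomposition and the $\frac12$-Hölder continuity of the matrix square root, each $\omega\in\Omega$ has a deterministic $d\times r$ frame $U=U_\omega$ with $\|[A_1,\dots,A_K]-US\|\le C_K\sqrt\iota$. Given independent copies $g_1,\dots,g_K$ of $g$, define

$$\Psi_\mu(w)=\sum_k\ell_s\big((S^\top w)_k+v_{y_\mu}+\xi^0_\mu+\sqrt s\,\epsilon fg_{k\mu},\,y_\mu\big),$$

$$\mathcal H_s(\omega)=\sum_k\operatorname{pen}(m_k)+\frac1n\sum_\mu\Psi_\mu(w_\mu),\qquad w_\mu=U^\top z_\mu ,$$

where $(\cdot)_k$ is the $k$-th block of length $p$. On the regular event,

$$\Big|\mathcal H_s(\omega)-\sum_kL_s(m_k;g_k)\Big|\le C_K\sqrt\iota .\tag{5}$$

Steps 2–4 prove that, for each fixed $\beta\ge1$, a suitable perturbation $\mathsf h$, and large $d$,

$$\beta\,\mathbb E\operatorname{Var}(US)\le C\sqrt K .\tag{6}$$

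This is trivial if $r=0$, so assume $r\ge1$. Let $G\in\mathbb R^{n\times r}$ have rows $\nabla\Psi_\mu(w_\mu)$.

**Step 2: the gradients are nondegenerate.** We claim that there is $c_2>0$, independent of $K$, such that if $K(\delta+\epsilon^2)$ is small enough, then w.o.p.

$$G^\top G/n\succeq c_2^2\,(SS^\top)^2\qquad\text{for all }\omega\in\Omega.\tag{7}$$

Fix $\omega$ and $a\in\mathbb R^r$ with $\|SS^\top a\|=1$. Write $q=S^\top a=(q_1,\dots,q_K)$ and $\bar q=\sum_kq_k$. Put

$$\tilde\Gamma=\Gamma+s\epsilon^2ff^\top,\qquad\gamma=\|\tilde\Gamma\|_{\rm op},\qquad\sigma^2=\|\bar q\|^2+\gamma\|q\|^2 .$$

Then $1=q^\top Qq\le C\sigma^2$.

For one sample, the $K$ pre-activations have the joint law of $(Z+\zeta_k)_{k\le K}$. Here the $\zeta_k$ are i.i.d. $\mathcal N(0,\tilde\Gamma)$, and $Z\sim\mathcal N(v_y,R+\Xi-\epsilon^2ff^\top)$ is independent of them. By Taylor's formula,

$$(Ga)_\mu=\bar q^\top\nabla\ell_s(Z)+\sum_kq_k^\top\nabla^2\ell_s(Z)\zeta_k+\mathrm{Rem},\qquad\mathbb E|\mathrm{Rem}|\le C\gamma\sum_k\|q_k\|\le C\sqrt{K\gamma}\,\sigma .$$

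Let $e,e'$ be top unit eigenvectors of $\tilde\Gamma$ and $\sum_kq_kq_k^\top$, respectively. Given $Z$, the main term is Gaussian with mean $\bar q^\top\nabla\ell_s(Z)$ and variance at least $\gamma\|q\|^2(e^\top\nabla^2\ell_s(Z)e')^2/p$. By Lemma 1, its conditional second moment is at least $\kappa^2\sigma^2/p$, except with probability $2\psi$.

Every nonzero Gaussian variable $Y$, centered or not, satisfies $\mathbb P(|Y|\le x\sqrt{\mathbb EY^2})\le Cx$. Combining this with Markov's inequality for the remainder, we find $\kappa'>0$ such that $\mathbb P(|(Ga)_\mu|\le\kappa')\le4\psi$ whenever $K\gamma$ is small enough. Both $\kappa'$ and the required bound on $K\gamma$ depend only on $\psi$ and the model constants.

Now apply (T2) over $\omega$ and a net of vectors $a$. For large $d$ there are at most $e^{3N}$ indices, so $\psi$ can be chosen independently of $K$. This proves (7).

**Step 3: small entropy limits overfitting.** Let $\mathcal V$ be the compact set of $r\times r$ matrices $V\succeq0$ with $S^\top VS\preceq I/c_2$. Define

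$$\mathcal D(\omega,V)=\sum_\mu\Big[\operatorname{tr}\big(V\nabla^2\Psi_\mu(w_\mu)\big)-w_\mu^\top V\nabla\Psi_\mu(w_\mu)\Big].$$

We have $\nabla^2\Psi_\mu=SHS^\top$, where $H$ is block diagonal and $\|H\|_{\rm op}\le C$. Take $\lambda=c/\sqrt K$ with $c$ small. Then the eigenvalues of $\lambda V\nabla^2\Psi_\mu$ are real and have modulus at most $C\lambda\le1/2$. The same holds for averages of the Hessian along segments, so the map $w\mapsto w+\lambda V\nabla\Psi_\mu(w)$ is injective. Changing variables in the Gaussian integral gives

$$\mathbb E_w\Big[\det(I+\lambda V\nabla^2\Psi_\mu)\exp\Big(-\lambda w^\top V\nabla\Psi_\mu-\tfrac{\lambda^2}2\|V\nabla\Psi_\mu\|^2\Big)\Big]\le1 .$$

Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and multiply over the samples. Since $r\le Kp$,

$$\mathbb E\exp\Big(\lambda\mathcal D(\omega,V)-\tfrac{\lambda^2}2\|GV\|^2\Big)\le e^{C\lambda^2rn}\le e^{Cn}.$$

By Markov's inequality and a union bound, w.o.p. the exponent on the left is at most $Cn$ for all $\omega\in\Omega$ and $V\in\mathcal V$. In particular,

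$$\|GV\|^2\le rn\quad\Longrightarrow\quad\mathcal D(\omega,V)\le C\sqrt K\,n.\tag{8}$$

**Step 4: fluctuations force overfitting.** Let $\mathsf h$ be given by Lemma 3, independently of the data, with tolerance $1/\beta$ and

$$\chi(O)=\operatorname{tr}\big[SS^\top(O^\top O-O)\big].$$

The lemma applies because $O^2\preceq O$ whenever $0\preceq O\preceq I$.

Let $x_0>0$ be the least eigenvalue of $c_2^2(SS^\top)^2$, and let $V$ be the function $x\mapsto\max(x,x_0)^{-1/2}$ applied to $G^\top G/n$. Define

$$T=\nabla_X(n\mathcal H_s)=GU^\top,\qquad\hat T=GVU^\top .$$

On the event (7), $V=(G^\top G/n)^{-1/2}$ and $\|GV\|^2=rn$. Operator monotonicity of the square root gives $V^{-1}\succeq c_2SS^\top$, so $V\in\mathcal V$.

Gaussian integration by parts in $X$ yields

$$\beta\,\mathbb E\operatorname{Cov}(\hat T,T)=\mathbb E\big\langle\operatorname{div}_X\hat T-\operatorname{tr}(X^\top\hat T)\big\rangle .$$

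If $V$ is held fixed in the divergence, the expression in brackets is exactly $\mathcal D(\omega,V)$. The matrix $V$ is a Lipschitz function of $G^\top G/n$, so its derivative in $w_\mu$ is $O(\|\nabla\Psi_\mu(w_\mu)\|/n)$. Differentiating $V$ therefore adds only $O(\|G\|^2/n)$, whose expectation is $O(1)$. By (8), for large $d$,

$$\beta\,\mathbb E\operatorname{Cov}(\hat T,T)\le C\sqrt K\,n .\tag{9}$$

We next bound this covariance from below on the event (7). Take a singular value decomposition $T/\sqrt n=\sum_{j\le r}\sigma_ja_je_j^\top$. Then

$$\hat T/\sqrt n=\sum_ja_je_j^\top,\qquad\sum_j\sigma_je_je_j^\top=UV^{-1}U^\top\succeq c_2USS^\top U^\top.$$

Let primes denote a second Gibbs sample, and put $O=U'^\top U$. Since $\|\hat T'e_j\|=\sqrt n\,\|U'^\top e_j\|$,

$$\begin{aligned}\frac1n\operatorname{tr}\big[(\hat T-\hat T')^\top T\big]&\ge\sum_j\sigma_j\big(1-\|U'^\top e_j\|\big)\\&\ge\frac12\sum_j\sigma_j\big(1-\|U'^\top e_j\|^2\big)\ge\frac{c_2}2\operatorname{tr}\big[SS^\top(I-O^\top O)\big].\end{aligned}$$

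The Gibbs average of the left side is $\operatorname{Cov}(\hat T,T)/n$. Hence

$$\operatorname{Var}(US)=\big\langle\operatorname{tr}[SS^\top(I-O)]\big\rangle\le\frac2{c_2n}\operatorname{Cov}(\hat T,T)+\langle\chi(O)\rangle .$$

Together with (9) and $\mathbb E\langle\chi(O)\rangle\le1/\beta$, this proves (6).

**Step 5: conclusion.** On the regular event, $\sum_k\operatorname{Var}(b_kf)\le Cn\operatorname{Var}(US)$. By (2) and (6), $\Phi'(s)\ge-C\sqrt K\epsilon^2-o(1)$. Also $\log|\Omega|\le2N$ and $\mathbb E\max|\mathsf h|=O(\sqrt n)$. Take $\beta=1/\iota$, integrate over $s$, and use (5) at $s=0$. By (T1), w.o.p.

$$\min_\Omega\mathcal H_1\ge K\bar F_t-C\sqrt K\epsilon^2-C_K\sqrt\iota .\tag{10}$$

Let $m_0$ minimize $\mathbb E_gL^{\rm loc}(m_0)$, so that it depends only on $(X,\xi^0)$. Draw $K'$ independent copies of $g$, and choose a local minimizer for each. By conditional concentration, w.o.p. all these minimizers have loss at most $\mathbb E_gL^{\rm loc}(m_0)+\iota$. By Step 1, some $K$ of them form a tuple of a listed type.

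The number of types and of choices of $K$ copies is independent of $d$, so (10) holds for all of them simultaneously. Using (5) at $s=1$, we conclude that w.o.p.

$$\mathbb E_gL^{\rm loc}(m_0)\ge\bar F_t-C\epsilon^2/\sqrt K-C_K\sqrt\iota .$$

Choose $K$ with $C/\sqrt K\le\alpha/2$. Then choose $\delta$ and $\epsilon_0$ as required above. Finally, choose $\iota$ with $C_K\sqrt\iota\le\alpha\epsilon^2/2$. ∎

### A.4 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Apply Propositions 2 and 3 with $\alpha=c_1/2$. W.o.p., every $m_0$ satisfies $\mathbb E_gL^{\rm loc}(m_0)\ge F_t+c_1\epsilon^2/2$. Condition on $(\mathcal C,X,\xi^0)$. On the regular event, $L^{\rm loc}(m_0)$ is $C\epsilon/\sqrt n$-Lipschitz in $g$. On that event it therefore falls $c_1\epsilon^2/4$ below its mean with probability at most $e^{-c\epsilon^2n}$. A union bound over $\mathcal C$ finishes the proof when $c_3$ is small. ∎

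*Proof of Proposition 5.* Let $\mathcal P$ be such a set. Let $\xi'$ be an independent copy of the noise, and let $L'$ be the loss with noise $\sqrt{1-\eta}\,\xi-\sqrt\eta\,\xi'$. On the regular event, Taylor's formula gives

$$\mathbb E_{\xi'}\min_{M_t}L'\le\min_{M_t}L+C\eta-\frac{\sqrt\eta}n\,\mathbb E_{\xi'}\max_{m\in\mathcal P}\sum_\mu\xi_\mu'^\top b_\mu(m).$$

Both $\min_{M_t}L$ and the left side have mean $F_t$. As in (T1), w.o.p. both are within $\eta$ of it.

By Lemma 2 at $s=1$, the Gaussian variables in the maximum have pairwise $L^2$ distances at least $c\varrho\sqrt n$. Sudakov's minoration (Ledoux & Talagrand, 1991) bounds their expected maximum below by $c\varrho\sqrt{n\log|\mathcal P|}$. Thus $\varrho\sqrt{\eta\log|\mathcal P|/n}\le C\eta$. ∎

### A.5 Proof of Theorem 1

Take $\delta$ from Proposition 4. Since $\operatorname{dist}(m,m')\ge|t-t'|$, we may assume $\Delta\le\delta$. Set $\epsilon=c_4u\Delta$ and $\eta=c_5u^4\Delta^2$, where first $c_4$ and then $c_5$ are chosen small.

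**Step 1: a direction that detects sparsity.** Let $\mathcal I=\{(i,j):|\theta_{ij}|\ge u/\sqrt d\}$. For $j\le p$, let $e_j$ be $\Sigma^{-1/2}$ applied to the vector whose $i$-th entry is $1/(d\theta_{ij})$ if $(i,j)\in\mathcal I$ and zero otherwise. Then $\|e_j\|\le\sqrt\Lambda/u$. If the sparsities of $m$ and $m'$ differ by at least $\Delta$, then

$$\Big|\sum_je_j^\top\big(A(m)-A(m')\big)_{\cdot j}\Big|=\frac1d\Big|\sum_{(i,j)\in\mathcal I}(m_{ij}-m'_{ij})\Big|\ge\frac{p\Delta}2 .$$

Hence one of the unit vectors $e=e_j/\|e_j\|$ satisfies $\|(A(m)-A(m'))^\top e\|\ge u\Delta/(2\sqrt\Lambda)$.

Round $A(m)^\top e$ and $A(m')^\top e$ to points $a,a'$ of a fixed $\iota$-net of a bounded ball. For small $\iota$, we have $\|a-a'\|\ge u\Delta/(4\sqrt\Lambda)$. There are $O(N^2)$ choices of $(e,a,a',t,t')$, so it suffices to treat one of them. The *cell* of $a$ is the set of masks with $\|A(m)^\top e-a\|\le\iota$.

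**Step 2: extracting fresh noise.** We make the following construction independently for each sample, omitting $\mu$. Put

$$w=e^\top z,\qquad z^\perp=z-we,\qquad\zeta=aw+\xi,\qquad\zeta'=a'w+\xi,\qquad f=\frac{a'-a}{\|a'-a\|}.$$

Given $\zeta$, the variable $w$ has variance $(1+a^\top\Xi^{-1}a)^{-1}\ge c$. Also $\zeta'=\zeta+(a'-a)w$. For small $c_4$, we can therefore enlarge the Gaussian space and write $\zeta'=\zeta''+\epsilon fg$, with $g$ standard and independent of $(\zeta,\zeta'')$.

The covariance of $\zeta''$ is $a'a'^\top+\Xi-\epsilon^2ff^\top$. Using further independent randomness, write $\zeta''=a'\tilde w+\tilde\xi^0$, where $\tilde w\sim\mathcal N(0,1)$ and $\tilde\xi^0\sim\mathcal N(0,\Xi-\epsilon^2ff^\top)$ are independent. Set $\tilde z=z^\perp+\tilde we$. Then $(\tilde z,\tilde\xi^0,g)$ has the law of the data in Definition 1, and $g$ is independent of $(\tilde z,\tilde\xi^0,\zeta)$.

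Let $\tilde L$ be the loss for these new data. Let $\hat L$ be the loss with pre-activations $A(m)^\top(z^\perp+\nu_y)+\zeta$. Since $a'\tilde w+\tilde\xi^0+\epsilon fg=a'w+\xi$, on the regular event we have

$$|\tilde L-L|\le C\iota\ \text{ on the cell of }a',\qquad|\hat L-L|\le C\iota\ \text{ on the cell of }a .$$

Choose $\iota$ so that $C\iota\le\eta$.

**Step 3: covering the population.** Let $\mathcal P$ consist of the masks of $M_t$ in the cell of $a$ with $\hat L\le F_t+3\eta$. By (T1), w.o.p. $\mathcal P$ contains every mask of $M_t$ in that cell with gap at most $\eta$, and all its members have gap at most $5\eta$.

By a fixed rule, choose a maximal subset $\mathcal C\subset\mathcal P$ with pairwise distances greater than $\delta$. Two members of $\mathcal C$ differ on at least $\delta N/2$ entries of $\mathcal I$, so their weight matrices have squared distance at least $\delta u^2/2$. For small $c_5$, Proposition 5 gives w.o.p.

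$$\log|\mathcal C|\le\frac{C\eta n}{\delta u^2}\le c_3\epsilon^2n .$$

Replace $\mathcal C$ by the empty set if its size exceeds $e^{c_3\epsilon^2n}$. It depends only on the variables $(z^\perp,\zeta)$, so Proposition 4 applies to $\tilde L$ at level $t'$.

Suppose now that $m\in M_t$ and $m'\in M_{t'}$ lie in the cells of $a$ and $a'$, with $\operatorname{gap}(m)\le\eta$ and $\operatorname{dist}(m,m')\le\delta$. Then $m'$ is within $2\delta$ of $\mathcal C$, so $\tilde L(m')\ge F_{t'}+c_3\epsilon^2$. By Step 2 and (T1),

$$\operatorname{gap}(m')\ge c_3\epsilon^2-2\eta>\eta .$$

This proves the theorem. ∎

### A.6 Proofs of Proposition 1 and the Corollaries

*Proof of Proposition 1.* First-layer biases only translate $z$, so we omit them. The loss is a function of $(\tanh z_l)_{l\le p}$ that is analytic on all of $\mathbb R^p$, which gives (H3).

Suppose that $f^\top\nabla\ell$ has a period $v$ with $v_j\neq0$. Translating by $kv$ and letting $k\to\infty$ shows that this function does not depend on $z_j$. Thus $\sum_lf_l\partial_j\partial_l\ell\equiv0$. So (H4) holds if, for each $j$ and $y$, the functions $(\partial_j\partial_l\ell)_{l\le p}$ are linearly independent. This is certified by a determinant of values at $p$ points, which is analytic in the network parameters. It therefore suffices to find one good choice of parameters.

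Choose them so that $\ell=\varphi(\sum_lu_l)$, where $u_l=\tanh z_l$ and $\varphi$ is nonconstant. Since $\varphi$ is positive and analytic on $\mathbb R$, $\varphi''$ vanishes on no interval. For $p=1$, the loss is bounded and nonconstant, so $\ell''\not\equiv0$. For $p\ge2$, the identity $\sum_lf_l\partial_j\partial_l\ell\equiv0$ at $u_j=0$ reads

$$\varphi''\Big(\sum_{l\ne j}u_l\Big)\Big(f_j+\sum_{l\ne j}f_l(1-u_l^2)\Big)\equiv0,$$

which forces $f=0$. ∎

In the remaining proofs, Theorem 1 applies with $u=1/\Lambda$ for every fixed $\Delta$.

*Proof of Corollary 1.* Under any coupling of $\pi$ and $\pi'$, Markov's inequality shows that both gaps are at most $4\eta$ with probability at least $1/2$. On that event the distance exceeds $\delta$, by Theorem 1. ∎

*Proof of Corollary 2.* Without regrowth, $\operatorname{dist}(m_t,m_{t'})=|t-t'|$. Let $\Delta_0$ be $\frac12\min(\delta,1-2\tau)$, rounded to a multiple of $1/N$. By Theorem 1, one of any two levels at distance $\Delta_0$ has gap at least $c$. A constant fraction of the levels therefore have such a gap.

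Next, suppose that all gaps are at most $\eta$. Each interval of sparsity of length $C\sqrt\eta$ then requires at least $\delta N$ changes, for a total of at least $cN/\sqrt\eta$. Deletions outnumber regrowths by at most $N$, which gives the lower bound.

For the upper bound, work on the regular event. As in Appendix A.2, at any mask the squared first-order effects of the single-entry changes sum to at most $C/d$, and the remaining effect of each change is at most $C/d$. Hence some deletion and some insertion each increase $L$ by at most $C/N$. It follows that the optimal loss is $C$-Lipschitz in $t$, and that a greedy deletion increases the gap by at most $C/N$. Delete greedily, and reset to an exact optimum every $c\eta N$ steps. Each reset uses at most $N$ regrowths. ∎

*Proof of Corollary 3.* Let $t$ be the level in the margin condition. Put $\Delta=c\min(1,\kappa/\varsigma)$, and choose a level $t'$ with $\Delta\le|t-t'|\le2\Delta$. Between these levels, at most

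$$k=\delta N/4+4\varsigma^2\Delta^2N/\kappa^2$$

scores start within $\kappa$ of the old cutoff or move by at least $\kappa$. Thresholding $\mathbf v_{t'}$ at the old cutoff thus gives a mask that differs from $m_t$ in at most $k$ entries. This mask is nested with $m_{t'}$, and their sizes differ by at most $k+2\Delta N$. Hence $\operatorname{dist}(m_t,m_{t'})\le2k/N+2\Delta\le\delta$ for small $c$, and Theorem 1 gives the claim. ∎
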